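\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Li}{\operatorname{Li}_2}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title[Worst-case feasibility of SAA solutions]{On Worst-Case Feasibility of Sample Average Approximation under Chain Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suppose the domain of a stochastic program is cut out by $m$ chains of sets, each ordered by a random variable. Liu showed that, with $N\ge m$ samples, a binomial tail bounds the probability that a sample average approximation solution has degree of feasibility below $1-\alpha$. We determine how far this can be improved when only $m$ is known. The bound is exact if and only if $\alpha\le 2/m$. When $N\to\infty$ and $m/N\to\lambda$, the worst-case degree of feasibility converges to an explicit function $\Phi(\lambda)$, defined through the dilogarithm. It exceeds the value $1-\lambda$ of the binomial bound, is positive for every $\lambda$, and is asymptotic to $e^{-\pi^2\lambda/6}$ for large $\lambda$. Distribution-free guarantees therefore exist with far fewer samples than chains. They end at a sharp threshold: a positive degree of feasibility is guaranteed with high probability above $N=(\pi^2/12)\,m/\log m$, and not below it. All the extremal examples are two-stage linear programs with $m$ first stage variables and a unique optimal solution for every sample.
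\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper concerns problems of the form
\begin{equation}\label{sp}
\inf_{x\in\mathcal{X}} F(x):=\bbE[f_\xi(x)],
\end{equation}
in which $\mathcal{X}$ is a subset of a Euclidean space, $\xi$ is a random vector, $f_\xi$ takes values in $\bbR\cup\{+\infty\}$, and $F$ is finite somewhere on $\mathcal{X}$. The value $+\infty$ occurs in two-stage programs without relatively complete recourse, where it signals that $x$ leaves no feasible second stage decision in the scenario $\xi$.

The sample average approximation (SAA) method draws independent copies $\xi^1,\dots,\xi^N$ of $\xi$ and replaces $F$ by $\hat F_N:=\frac1N\sum_{i}f_{\xi^i}$. By an SAA solution we mean any point $x^*\in\mathcal{X}$, selected from the sample, with $\hat F_N(x^*)<+\infty$. Such a point may be infeasible in a new scenario. Following Liu \cite{Liu}, we measure this as follows.

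\begin{definition}[Degree of Feasibility]
The degree of feasibility of a point $x$ is $d(x):=\bbP\{f_\xi(x)<+\infty\}$. We assume that $d(x^*)$ is a measurable function of the sample.
\end{definition}

Liu introduced problems with chain-constrained domain of order $m$, whose prototype is a system of $m$ constraints $c_k(x)\le\ell_k(\xi)$. His main bound states that for $N\ge m$ and $\alpha\in(0,1)$,
\begin{equation}\label{liu}
\bbP\{d(x^*)<1-\alpha\}\le B(N,m,\alpha):=\sum_{k=0}^{m-1}\binom Nk\alpha^k(1-\alpha)^{N-k}.
\end{equation}
For large $m$ this guarantees a degree of feasibility of about $1-m/N$. In \cite[Appendix A]{Liu} the underlying inequality is shown to be tight for $\alpha\le 1/m$, and an example with $N=1$ and $m=2$ is offered as evidence that there may be no uniform bound for $N<m$. This leaves open what happens for a fixed $\alpha$ and many chains, and whether anything can be guaranteed with fewer samples than chains.

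We answer both questions. In the following summary the worst case is taken over all problems of order $m$, in any dimension, and $N\to\infty$ in (2)--(4).
\begin{enumerate}
\item The bound \eqref{liu} is exact if and only if $\alpha\le2/m$.
\item If $m/N\to\lambda\in(0,\infty)$, the worst-case degree of feasibility tends to an explicit number $\Phi(\lambda)>\max\{1-\lambda,0\}$. For instance $\Phi(1)\approx0.218$. For fixed $\alpha$ and a fixed confidence level, the least sufficient sample size is asymptotic to $m/\Phi^{-1}(1-\alpha)$.
\item If $m/N\to\infty$ and $m\le(1-\epsilon)\frac{6}{\pi^2}N\log N$, the worst-case degree of feasibility is $\exp\{-(\frac{\pi^2}{6}+o(1))\frac mN\}$.
\item If $m\le(1-\epsilon)\frac{12}{\pi^2}N\log N$, then $d(x^*)>0$ with high probability in every problem. If $m\ge(1+\epsilon)\frac{12}{\pi^2}N\log N$, then $d(x^*)=0$ with high probability in some problem.
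\end{enumerate}

To our knowledge, \eqref{liu} has remained the best bound in terms of $m$ alone. Lam and Li \cite{LL} recover its sample size up to logarithmic factors from the VC dimension, and Chen and Luedtke \cite{CL} give bounds for linear recourse in terms of the numbers of variables and constraints. The binomial tail goes back to Wald's tolerance rectangles \cite{Wald}. It is exact for every $\alpha$ over convex scenario programs with $m$ variables \cite{CG08}, so (1) and (2) separate chain constraints from that class. Calafiore \cite{Cal} recently expressed the law of the violation probability through the number of support points, and computed it for two independent chains. Our use of Harris' inequality, after setting aside scenarios that occur early in too many chains, is borrowed from lower bounds in group testing \cite{MTT,Ald,CGHL}.

Section \ref{sec:worst} reduces the worst case to a question about copulas and proves (1). Section \ref{sec:prop} treats (2), and section \ref{sec:few} treats (3) and (4). The two guarantees that hold for all problems, Theorems \ref{thm:main} and \ref{thm:zero}(a), are proved in Appendix \ref{sec:app}.

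We write $[m]:=\{1,\dots,m\}$. Inequalities and minima of vectors are taken coordinatewise, and logarithms are natural. The dilogarithm is $\Li(q):=\sum_{j\ge1}q^j/j^2$. An event holds with high probability if its probability tends to one as $N\to\infty$, where $m$ and the problem may vary with $N$.

\section{Chain-constrained domain and its worst case}\label{sec:worst}

\begin{definition}
Problem \eqref{sp} has chain-constrained domain of order $m$, or is of order $m$ for short, if $\{x:f_\xi(x)<+\infty\}=\cap_{k=1}^mU_k^\xi$ for all $\xi$, and there are real random variables $\ell_1,\dots,\ell_m$ such that $\ell_k(\xi)\le\ell_k(\xi')$ implies $U_k^\xi\subseteq U_k^{\xi'}$. We set
\[
W(N,m,\alpha):=\sup\bbP\{d(x^*)<1-\alpha\},
\]
where the supremum runs over all problems of order $m$ and all selections $x^*$.
\end{definition}

The definition covers functional constraints and the two-stage problems of \cite[section 2]{Liu}. Liu also treats abstract chains under additional regularity assumptions, which we do not consider. All our examples have the following form.

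\begin{example}[Box Problem]\label{ex:box}
Let $\xi$ be a bounded random vector in $\bbR^m_+$, let $\mathcal{X}=\bbR_+^m$, and let
\[
f_\xi(x):=\inf\{y_1+\dots+y_m: x+y=\xi,\ y\ge0\}.
\]
This two-stage linear program is of order $m$, with $U_k^\xi=\{x:x_k\le\xi_k\}$. In a box problem $x^*$ always denotes the unique optimal SAA solution $\min_i\xi^i$. Its degree of feasibility is the probability that a new scenario satisfies $\xi\ge x^*$.
\end{example}

Let $\cC_m$ be the set of copulas, that is, of probability measures on $[0,1]^m$ with uniform marginals. For $\mu\in\cC_m$ and independent points $u^1,u^2,\dots$ with law $\mu$, put
\[
\fD_N:=\mu\Big\{y: y\ge\min_{i\in[N]}u^i\Big\},\qquad V_N:=1-\fD_N .
\]

\begin{lemma}\label{lem:red}
For every problem of order $m$ there are $\mu\in\cC_m$ and a coupling of the samples such that $d(x^*)\ge\fD_N$ almost surely. Moreover,
\[
W(N,m,\alpha)=\sup_{\mu\in\cC_m}\bbP\{V_N>\alpha\}.
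\]
\end{lemma}

\begin{proof}
Let $G_k$ be the distribution function of $\ell_k$, let $\theta$ be an independent uniform variable on $(0,1)$, and put $u_k:=(1-\theta)G_k(\ell_k-)+\theta G_k(\ell_k)$. Then $u_k$ is uniform and $\ell_k=G_k^{-1}(u_k)$ almost surely \cite{Rus}. Let $\mu$ be the law of $u$, and transform each $\xi^i$ into $u^i$ in the same way. If $u\ge\min_iu^i$, then almost surely each $k$ has an $i$ with $\ell_k(\xi^i)\le\ell_k(\xi)$, and so $x^*\in U_k^{\xi^i}\subseteq U_k^\xi$. This gives $d(x^*)\ge\fD_N$. Conversely, the box problem with $\xi\sim\mu$ has $d(x^*)=\fD_N$.
\end{proof}

\subsection{When the binomial bound is exact}

Call $u^i$ a support point of the sample if it attains the minimum in some coordinate. Ties have probability zero, so the number $s_N$ of support points is at most $m$. The next lemma identifies the slack in \eqref{liu}. Its proof rests on the decomposition by the number of support points from \cite{CG18}; a related padding argument appears in \cite{Cal}.

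\begin{lemma}\label{lem:pad}
Let $N\ge m$. Given the sample, let $\zeta$ have the law $\mathrm{Beta}(m-s_N,N-m+1)$, with $\zeta=0$ if $s_N=m$. Then $\tilde V:=V_N+(1-V_N)\zeta$ has the law $\mathrm{Beta}(m,N-m+1)$. Consequently,
\begin{equation}\label{slack}
B(N,m,\alpha)-\bbP\{V_N>\alpha\}=\bbP\{V_N\le\alpha<\tilde V\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $R_0$ be the unit mass at $1$, and let $R_j(dv):=\bbP\{s_j=j,\ V_j\in dv\}$ for $j\in[m]$. A given set of $j$ points is the set of support points exactly when all of them are support points of that subsample and all other points dominate their minimum. Hence, for every sample size $n$,
\begin{equation}\label{decomp}
\bbP\{s_n=j,\ V_n\in dv\}=\binom nj(1-v)^{n-j}R_j(dv).
\end{equation}
The total mass over $j$ and $v$ is one, also for $n=0$. Multiplying by $e^{-z}z^n/n!$ and summing over $n$ gives
\[
\sum_{j=0}^m\frac{z^j}{j!}\int e^{-zv}R_j(dv)=1\qquad\forall z>0 .
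\]
Now $z^{-i}$ is the Laplace transform of $\Gamma_i(dw):=w^{i-1}dw/(i-1)!$, where $\Gamma_0$ is the unit mass at $0$. Dividing by $z^m$ and inverting, we obtain $\sum_j (R_j*\Gamma_{m-j})/j!=\Gamma_m$.

Restrict both sides to $[0,1]$ and multiply them by $\frac{N!}{(N-m)!}(1-w)^{N-m}$. The right side becomes the law $\mathrm{Beta}(m,N-m+1)$. By \eqref{decomp} and the substitution $w=v+(1-v)\zeta$, the $j$th term on the left becomes $\bbP\{s_N=j,\ \tilde V\in dw\}$. Finally, \eqref{slack} holds because $\tilde V\ge V_N$ and $\bbP\{\tilde V>\alpha\}=B(N,m,\alpha)$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $N\ge m\ge2$ and $\alpha\in(0,1)$. Then $W(N,m,\alpha)=B(N,m,\alpha)$ if and only if $\alpha\le2/m$. For every $\alpha$,
\begin{equation}\label{near}
0\le B(N,m,\alpha)-W(N,m,\alpha)\le N\binom m2\Big(1-\frac2m\Big)^{N-1}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\omega$ be uniform on the circle $\bbR/\mathbb{Z}$, and let $\mu$ be the law of the vector with coordinates $2\,\mathrm{dist}(\omega,k/m)$. Then $\mu\in\cC_m$, and $V_N$ is the length of $\cup_kI_k$, where $I_k$ is the open arc centered at $k/m$ that reaches to the nearest sample point.

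Suppose one point is an endpoint of two arcs with centers $j/m\ne k/m$. If the arcs lie on the same side of it, their radii differ by at least $1/m$. If they lie on opposite sides, their radii sum to at least $1/m$. In both cases the closure of their union contains an arc $J$ of length $2/m$. A given sample point is thus nearest to two given centers with probability at most $(1-2/m)^{N-1}$. Since the right side of \eqref{slack} is at most $\bbP\{s_N<m\}$, this proves \eqref{near}.

If $m\ge3$, some center is outside the interior of $J$, and its arc almost surely adds positive length to $J$. So on $\{s_N<m\}$ we have $V_N>2/m$ if $m\ge3$, and $V_N=1$ if $m=2$. For $\alpha\le 2/m$ the right side of \eqref{slack} therefore vanishes.

Next let $2/m<\alpha'<\alpha$, and let $\mu\in\cC_m$ be arbitrary. The measures of the $m$ sets $\{y:y_k<\alpha'/2\}$ sum to more than one, so two of them, say those with $k=1,2$, intersect in a set of positive measure. With positive probability $u^1$ lies in this intersection and $u_k^{k-1}<(\alpha-\alpha')/m$ for $k=3,\dots,m$. A union bound then gives $V_{m-1}<\alpha$. With conditional probability at least $(1-\alpha)^{N-m+1}$, no later point is a support point. Hence $\bbP\{s_N<m,\ V_N<\alpha\}>0$. On this event $\zeta$ has a positive density on $(0,1)$, and so
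\begin{equation}\label{strict}
\bbP\{V_N\ge\alpha\}<\bbP\{\tilde V\ge\alpha\}=B(N,m,\alpha).
\end{equation}
To pass to the supremum, take a maximizing sequence $\mu_j$ in Lemma \ref{lem:red} that converges weakly to some $\mu\in\cC_m$. The functions $x\mapsto\mu_j\{y:y\ge x\}$ are $1$-Lipschitz in the $\ell_1$ norm and converge pointwise, hence uniformly. Thus $V_N$ under $\mu_j$ converges in law to $V_N$ under $\mu$. By the portmanteau theorem, $W(N,m,\alpha)$ is at most the left side of \eqref{strict} for this $\mu$.
\end{proof}

\begin{remark}
By \eqref{near}, almost nothing can be gained in absolute terms once $N$ exceeds a moderate multiple of $m\log m$. For $m=1000$ and $N=21000$, the bound \eqref{liu} is within $10^{-8}$ of the worst case for every $\alpha$.
\end{remark}

\section{The proportional case}\label{sec:prop}

We now let $m$ and $N$ grow together. The answer is expressed through
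\[
g(t):=-\log(1-e^{-t}),\qquad t>0 .
\]
This function is decreasing and is its own inverse. It satisfies $\int_t^\infty g=\Li(e^{-t})$, and in particular $\int_0^\infty g=\pi^2/6$. The average of $g$ over $(0,c)$ decreases strictly from $+\infty$ to $0$ as $c$ grows. So for each $\lambda>0$ there is a unique $c>0$ with
\[
c=\lambda\int_0^cg=\lambda\Big(\frac{\pi^2}{6}-\Li(e^{-c})\Big).
\]
With this $c$ and $a:=g(c)$, we define
\begin{equation}\label{phi}
\Phi(\lambda):=(1-\lambda a)e^{-c}+\lambda(a-e^{-c}).
\end{equation}
The symmetry of the graph of $g$ gives $\int_0^cg=ac+\int_a^\infty g$, whence
\begin{equation}\label{area}
1-\lambda a=\frac\lambda c\int_a^\infty g>0 .
\end{equation}

\subsection{A variational problem}

Say that a scenario has position $t$ in a chain if, on average, $t$ sample points precede it there. Some sample point then precedes it with probability about $1-e^{-t}$, and its positions in the $m$ chains have intensity $m/N$. This suggests the following problem. A random finite multiset $M\subset(0,\infty)$ has intensity at most (exactly) $\lambda$ if the expected number of its elements in each Borel set is at most (exactly) $\lambda$ times the Lebesgue measure of that set.

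\begin{lemma}\label{lem:var}
Every $M$ of intensity at most $\lambda$ satisfies $\bbE\prod_{t\in M}(1-e^{-t})\ge\Phi(\lambda)$, and some $M$ of intensity exactly $\lambda$ attains equality. The function $\Phi$ is a continuous decreasing bijection from $(0,\infty)$ to $(0,1)$, with $\Phi(\lambda)>1-\lambda$ and $\Phi(\lambda)\ge e^{-\pi^2\lambda/6}$. Moreover,
\begin{equation}\label{asym}
\Phi(\lambda)-(1-\lambda)\sim\frac{e^2}{4}\lambda e^{-2/\lambda}\quad(\lambda\to0),\qquad
\Phi(\lambda)\sim e^{-\pi^2\lambda/6}\quad(\lambda\to\infty).
\end{equation}
\end{lemma}

In the minimizer below, the sum $\sum_{t\in M}g(t)$ either consists of one large term or is constant. This shape is known from the work of Wang and Wang \cite{WW} on complete mixability. We construct it directly.

\begin{proof}
\emph{Construction.} Fix $b\in(0,c]$. Cut $[0,c]$ along a uniformly shifted grid of spacing $b$, and cut every resulting piece of length $b$ again at an independent uniform point. The two end pieces have lengths uniform on $(0,b)$, and so do both parts of each full piece. The intensity of the lengths is therefore constant on $(0,b)$, and it equals $2c/b^2$ because the lengths sum to $c$.

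Let $h(w):=-g'(w)=1/(e^w-1)$. The map $g$ carries $h(w)\,dw$ on $(0,c)$ to Lebesgue measure on $(a,\infty)$. As $h$ is decreasing, there is a measure $\kappa$ on $(0,c]$ with $\kappa((w,c])=h(w)$ for $0<w<c$. By \eqref{area},
\[
\int\frac{\lambda b^2}{2c}\,\kappa(db)=\frac\lambda c\int_0^cw\,h(w)\,dw=\frac\lambda c\int_a^\infty g=1-\lambda a .
\]
With probability $\lambda a$, let $M$ be a single uniform point of $(0,a)$. With the remaining probability, draw $b$ from the measure $\frac{\lambda b^2}{2c}\kappa(db)$, cut $[0,c]$ as above, and let $M$ consist of the numbers $g(w)$, where $w$ runs over the lengths of the pieces. These lengths have intensity $\lambda\kappa((w,c])=\lambda h(w)$, so $M$ has intensity exactly $\lambda$. In the second case $\sum_{t\in M}g(t)=c$. Since $1-e^{-a}=e^{-c}$,
\[
\bbE\prod_{t\in M}(1-e^{-t})=\lambda\int_0^a(1-e^{-t})\,dt+(1-\lambda a)e^{-c}=\Phi(\lambda).
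\]

\emph{Optimality.} Let $\psi(w):=e^{-c}w$ for $0\le w\le c$, and $\psi(w):=(1+c)e^{-c}-e^{-w}$ for $w\ge c$. Then $\psi$ is concave with $\psi(0)=0$, hence subadditive, and $e^{-w}\ge(1+c)e^{-c}-\psi(w)$ for all $w\ge0$. So every finite multiset satisfies
\[
\prod_{t\in M}(1-e^{-t})=e^{-\sum_{t\in M}g(t)}\ge(1+c)e^{-c}-\sum_{t\in M}\psi(g(t)),
\]
with equality for every outcome of the construction. Put $I:=\int_0^\infty\psi(g(t))\,dt\in(0,\infty)$. Taking expectations, we find $\Phi(\lambda)=(1+c)e^{-c}-\lambda I$, and for $M$ of intensity at most $\lambda'$,
\[
\bbE\prod_{t\in M}(1-e^{-t})\ge\Phi(\lambda)-(\lambda'-\lambda)I .
\]
The case $\lambda'=\lambda$ is the first claim. Applying the inequality to the minimizer for $\lambda'$ shows that $\Phi$ has a supporting line of negative slope at every point. It is thus convex, continuous and strictly decreasing.

\emph{Estimates.} Jensen's inequality gives $\Phi(\lambda)\ge e^{-\pi^2\lambda/6}$, and the construction gives $\Phi(\lambda)\le e^{-c}$. As $\lambda\to\infty$ we have $c\to\infty$, so $c\sim\pi^2\lambda/6$, and then $\pi^2\lambda/6-c=\lambda\Li(e^{-c})\to0$. This is the second relation in \eqref{asym}. For the first, put $q:=e^{-a}$, so that $c=-\log(1-q)$. By \eqref{area}, $1/\lambda=a+\Li(q)/c$, and \eqref{phi} becomes
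\[
\Phi(\lambda)-(1-\lambda)=\lambda q\Big(1-\frac{\Li(q)}{-\log(1-q)}\Big)>0 .
\]
As $\lambda\to0$ we have $q\to0$, the bracket is asymptotic to $q/4$, and $a=1/\lambda-1+o(1)$. This proves \eqref{asym}, which also determines the range of $\Phi$.
\end{proof}

\subsection{The worst-case degree of feasibility}

The following bound does not require $N\ge m$. For a fixed ratio $m/N$ it decays exponentially in $N$.

\begin{theorem}\label{thm:main}
For each $\epsilon\in(0,1)$ there are positive constants $C$ and $\beta$, depending only on $\epsilon$, with the following property. Let $m,N\ge1$, $\lambda:=m/N$ and $\varphi:=\Phi((1+\epsilon)\lambda)$. Then every problem of order $m$ satisfies
\[
\bbP\{d(x^*)<(1-\epsilon)\varphi\}\le C\exp\Big\{-\frac{\beta N\varphi}{(1+\lambda)^5}\Big\}.
\]
\end{theorem}

To show that $\Phi$ cannot be increased, we place the minimizer of Lemma \ref{lem:var} in random coordinates.

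\begin{lemma}\label{lem:na}
Let $\xi^1,\dots,\xi^n$ be obtained by permuting the entries of fixed vectors $v^1,\dots,v^n\in\bbR^m$ independently and uniformly at random. For $J\subseteq[m]$ and real numbers $t_k$,
\[
\bbP\Big\{\min_i\xi_k^i\le t_k\ \ \forall k\in J\Big\}\le\prod_{k\in J}\Big(1-\prod_{i=1}^n\Big(1-\frac{|\{j:v_j^i\le t_k\}|}{m}\Big)\Big).
\]
\end{lemma}

\begin{proof}
We use three facts from \cite{JP}. The entries of a uniformly permuted vector are negatively associated. A union of independent negatively associated families is negatively associated. For such a family, the expectation of a product of nonnegative nonincreasing functions of disjoint sets of variables is at most the product of the expectations. Apply them to the indicators of $\{\min_i\xi^i_k\le t_k\}$.
\end{proof}

\begin{theorem}\label{thm:attain}
If $N\to\infty$ and $m/N\to\lambda\in(0,\infty)$, there are box problems of order $m$ with $d(x^*)\to\Phi(\lambda)$ in probability.
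\end{theorem}

\begin{proof}
Let $M$ be the minimizer in Lemma \ref{lem:var}. List the numbers $t/(1+t)$, $t\in M$, keeping the $m$ smallest if there are more than $m$. Pad the list with ones to length $m$, and let $\xi$ be a uniform permutation of it.

Let $M^0,M^1,\dots$ be independent copies of $M$, where $M^0$ generates a new scenario $\xi^0$ and the others generate the sample. Let $n_i(t)$ count the elements of $M^i$ in $(0,t]$. If $m\ge|M^0|$, then by Lemma \ref{lem:na} the probability of $\xi^0\ge x^*$, given the multisets, is at most
\[
\prod_{t\in M^0}\Big(1-\prod_{i=1}^N\Big(1-\frac{\min\{n_i(t),m\}}{m}\Big)\Big).
\]
For fixed $t$ the $n_i(t)$ are i.i.d.\ with mean $\lambda t$. By the strong law of large numbers, $\sum_{i\le N}n_i(t)/m\to t$ and $\max_{i\le N}n_i(t)/m\to0$ almost surely. The displayed product thus tends to $\prod_{t\in M^0}(1-e^{-t})$, and bounded convergence gives $\limsup\bbE\,d(x^*)\le\Phi(\lambda)$. By Theorem \ref{thm:main} and the continuity of $\Phi$, we also have $\bbE\max\{\Phi(\lambda)-d(x^*),0\}\to0$. Together these give $\bbE|d(x^*)-\Phi(\lambda)|\to0$.
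\end{proof}

\begin{corollary}\label{cor:size}
Fix $\alpha,\gamma\in(0,1)$. As $m\to\infty$, the least $N$ with $W(N,m,\alpha)\le\gamma$ is asymptotic to $m/\Phi^{-1}(1-\alpha)$. The coefficient satisfies
\[
\frac1{\Phi^{-1}(1-\alpha)}=
\begin{cases}
\dfrac1\alpha\Big(1-\Big(\dfrac{e^2}{4}+o(1)\Big)e^{-2/\alpha}\Big)&\text{as }\alpha\to0,\\[3mm]
\dfrac{\pi^2/6+o(1)}{\log(1/(1-\alpha))}&\text{as }\alpha\to1.
\end{cases}
\]
\end{corollary}

\begin{proof}
Let $m/N\to\lambda$. Then $W\to0$ if $\Phi(\lambda)>1-\alpha$, by Theorem \ref{thm:main}, and $W\to1$ if $\Phi(\lambda)<1-\alpha$, by Theorem \ref{thm:attain}. By Lemma \ref{lem:red}, $W$ is nonincreasing in $N$. The expansions follow by inverting \eqref{asym}.
\end{proof}

\begin{remark}
The bound \eqref{liu} asks for $(1+o(1))\,m/\alpha$ samples. This is too large by a constant factor for every fixed $\alpha$, but the factor is extremely close to one when $\alpha$ is small. The table compares the limiting degrees of feasibility.
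\[
\begin{array}{l|ccc}
\lambda=m/N&1/2&1&2\\ \hline
\text{guaranteed by \eqref{liu}}&0.5&0&\text{no bound}\\
\text{worst case, }\Phi(\lambda)&0.516&0.218&0.039\\
\text{independent uniform coordinates, }e^{-\lambda}&0.607&0.368&0.135
\end{array}
\]
\end{remark}

\section{Feasibility with far fewer samples than chains}\label{sec:few}

When $m/N\to\infty$, the extremal scenarios are random permutations. We need the following estimate.

\begin{lemma}\label{lem:perm}
Let $N\to\infty$, $m/N\to\infty$ and $n\le N$. Let $\sigma^0,\dots,\sigma^n$ be independent uniform permutations of $[m]$, and call the rank $j$ covered if $\min_{i\in[n]}\sigma^i_k\le j$ for the $k$ with $\sigma^0_k=j$. Then
\[
\bbP\{\text{all ranks are covered}\}\le\exp\Big\{-\Big(\frac{\pi^2}{6}-o(1)\Big)\frac mN\Big\}.
\]
For the odd ranks alone, or the even ranks alone, the same holds with $\pi^2/12$ in place of $\pi^2/6$.
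\end{lemma}

\begin{proof}
By Lemma \ref{lem:na}, a set $J$ of ranks is covered with probability at most $\prod_{j\in J}(1-(1-j/m)^N)$. Fix $\delta\in(0,1)$ and put $\eta:=N/((1-\delta)m)$. For $j\le\delta m$ we have $(1-j/m)^N\ge e^{-j\eta}$, so the product is at most $\exp\{-\sum_{j\in J,\,j\le\delta m}g(j\eta)\}$. Since $\eta\to0$ and $\delta m\eta\to\infty$, the Riemann sum $\eta\sum_{j\in J,\,j\le\delta m}g(j\eta)$ tends to $\pi^2/6$ for $J=[m]$, and to $\pi^2/12$ for the odd or the even ranks. Now let $\delta\to0$.
\end{proof}

\begin{theorem}\label{thm:exp}
Fix $\epsilon\in(0,1)$. Let $N\to\infty$ and $m/N\to\infty$ with $m\le(1-\epsilon)\frac{6}{\pi^2}N\log N$. For each fixed $\eta>0$, every sequence of problems of order $m$ satisfies
\[
d(x^*)\ge\exp\Big\{-\Big(\frac{\pi^2}{6}+\eta\Big)\frac mN\Big\}
\]
with high probability. In the box problem where $\xi$ is a uniform permutation of $[m]$, we have $-\frac Nm\log d(x^*)\to\pi^2/6$ in probability.
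\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:main} with $\epsilon':=\min\{\epsilon,\eta/2\}$. By Lemma \ref{lem:var},
\[
\varphi\ge e^{-(1+\epsilon')\pi^2\lambda/6}\ge N^{-1+\epsilon^2}.
\]
Thus $N\varphi/(1+\lambda)^5\to\infty$, and $(1-\epsilon')\varphi\ge e^{-(\pi^2/6+\eta)\lambda}$ for large $\lambda$. This proves the first claim. For the permutation problem, $\bbE\,d(x^*)$ is the probability that all ranks are covered, so Lemma \ref{lem:perm} and Markov's inequality give the matching bound.
\end{proof}

For larger $m$, the worst-case degree of feasibility becomes exactly zero. This happens at a sharp threshold, which in terms of the sample size is $N\sim\frac{\pi^2}{12}\,m/\log m$.

\begin{theorem}\label{thm:zero}
Fix $\epsilon\in(0,1)$ and let $N\to\infty$.
\begin{enumerate}
\item[(a)] If $m\le(1-\epsilon)\frac{12}{\pi^2}N\log N$, then every sequence of problems of order $m$ has $d(x^*)>0$ with high probability.
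\item[(b)] If $m\ge(1+\epsilon)\frac{12}{\pi^2}N\log N$, then some sequence of box problems of order $m$ has $d(x^*)=0$ with high probability.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (b)]
Let $Q:=\lceil N^{2+\epsilon}\rceil$, and let $\sigma^1,\dots,\sigma^Q$ be permutations of $[m]$, to be chosen below. A scenario is given by a label $v$, uniform in $[Q]$, and an independent $\theta$, uniform in $(0,1/2)$. Its coordinates are
\[
\xi_k:=\sigma_k^v+(-1)^{\sigma_k^v}\,\theta .
\]
In any coordinate, a strictly smaller rank $\sigma_k^v$ gives a strictly smaller value. Let $(v_i,\theta_i)$, $i\in[N]$, be the sample, and consider three conditions.
\begin{enumerate}
\item[(i)] The labels $v_1,\dots,v_N$ are distinct.
\item[(ii)] Every label $v$ outside the sample has a $k$ with $\sigma_k^v<\min_i\sigma_k^{v_i}$.
\item[(iii)] For every $i$, the inequality $\sigma_k^{v_i}<\min_{j\ne i}\sigma_k^{v_j}$ holds for some $k$ with $\sigma_k^{v_i}$ even and for some $k$ with $\sigma_k^{v_i}$ odd.
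\end{enumerate}
Suppose they hold, and let the scenario $(v,\theta)$ satisfy $\xi\ge x^*$. By (ii), $v=v_i$ for some $i$. The even rank in (iii) forces $\theta\ge\theta_i$, and the odd rank forces $\theta\le\theta_i$. So $x^*$ is feasible only in the $N$ sampled scenarios, and $d(x^*)=0$.

Now choose the permutations independently and uniformly at random. By Lemma \ref{lem:perm} and a union bound, some condition fails with probability at most
\[
\frac{N^2}{Q}+Q\,N^{-2-2\epsilon+o(1)}+2N\cdot N^{-1-\epsilon+o(1)}=N^{-\epsilon+o(1)}.
\]
Some fixed choice of the permutations does at least as well as this average.
\end{proof}

Part (a) shows that the obstruction behind (iii) is present in every problem. A scenario very close to a sample point follows that point in half of the chains on average, so it needs other sample points only for the remaining half. This is why the constant $\pi^2/6$ is halved.

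\section{Conclusions}

When only the order $m$ is known, the binomial bound is exact precisely for $\alpha\le2/m$. For fixed $\alpha$ and large $m$, the sample size $m/\alpha$ can be lowered to $m/\Phi^{-1}(1-\alpha)$ and no further. The condition $N\ge m$ is not a barrier: a positive degree of feasibility can be guaranteed down to $N\sim\frac{\pi^2}{12}\,m/\log m$. Our examples have $m$ first stage variables, so they do not limit bounds that also use a smaller dimension. For $m$ between $\frac{6}{\pi^2}N\log N$ and $\frac{12}{\pi^2}N\log N$ we have shown that the degree of feasibility is positive, but we have not determined its worst-case order of magnitude.

\appendix

\section{Probability on Overlapping Chains}\label{sec:app}

By Lemma \ref{lem:red}, it suffices to prove Theorems \ref{thm:main} and \ref{thm:zero}(a) for $\fD_N$, with $\mu\in\cC_m$ arbitrary. Besides Chernoff bounds, we use three inequalities for functions of independent random variables.
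\begin{itemize}
\item (Harris \cite{Har}.) The probability of an intersection of increasing events is at least the product of their probabilities.
\item (Finner \cite{Fin}.) If $X_1,\dots,X_m\ge0$ and each variable enters at most $K$ of them, then $\bbE\prod_kX_k\le\prod_k(\bbE X_k^K)^{1/K}$.
\item (McDiarmid and Reed \cite{MR}.) Let $X\ge0$, and let $X_i$ not depend on the $i$th variable. If $0\le X-X_i\le1$ for all $i$ and $\sum_i(X-X_i)\le KX$, then for $t>0$,
\[
\bbP\{X\le\bbE X-t\}\le\exp\Big\{-\frac{t^2}{2(K\bbE X+t/3)}\Big\}.
\]
\end{itemize}

Given $\epsilon\in(0,1)$, both proofs use the parameters
\[
\delta:=\epsilon/6,\qquad r:=\lfloor\delta N\rfloor,\qquad n:=N-r,\qquad\nu:=(1-2\delta)N .
\]
We call $u^1,\dots,u^n$ the main sample and the other $r$ points the reserve. Let $P$ be an independent Poisson variable with mean $\nu$. Since $n\ge\nu+\delta N$,
\begin{equation}\label{pois}
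\bbP\{P>n\}\le e^{-\delta^2N/2}.
\end{equation}
Each proof also chooses a number $L\in(0,\nu/2]$, and we set
\[
\rho:=L/\nu,\qquad K:=\lceil m\rho/\delta\rceil .
\]

\subsection{Windows}

One sample point may come early in many chains, so $\fD_N$ need not be concentrated. We therefore assign to each chain a set of early scenarios, its window, in such a way that no scenario is used too often.

\begin{lemma}\label{lem:win}
There are Borel sets $S_1,\dots,S_m,H\subseteq[0,1]^m$ such that
\begin{enumerate}
\item[(i)] $\mu(S_k)=\rho$ for all $k$, and $\mu(H)\le\delta$;
\item[(ii)] no point belongs to more than $K$ of the windows $S_k$;
\item[(iii)] $z_k<y_k$ whenever $z\in S_k$ and $y\notin S_k\cup H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $S_1,\dots,S_{k-1}$, let $H_k$ be the set of points lying in $K$ of them. Then $\mu(H_k)\le m\rho/K\le\delta\le1-\rho$. The $k$th marginal of $\mu$ has no atoms, so there is $\tau_k$ for which $S_k:=\{z\notin H_k:z_k\le\tau_k\}$ has measure $\rho$. Put $H:=H_{m+1}$. Properties (i) and (ii) are immediate. Since $H_k\subseteq H$, a point $y\notin S_k\cup H$ has $y_k>\tau_k$, which gives (iii).
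\end{proof}

For $y\in S_k$, define
\[
S_k(y):=\{z\in S_k:z_k\le y_k\},\qquad t_k(y):=\nu\,\mu(S_k(y)).
\]
By the probability integral transform,
\begin{equation}\label{unif}
t_k\text{ maps the restriction of $\mu$ to $S_k$ to the measure $dt/\nu$ on $(0,L)$.}
\end{equation}

Let $(y,A)$ be a random pair, independent of the sample, such that $y$ has law $\mu$ and $A\subseteq\{k:y\in S_k\}$. Say that the pair is protected if $y\notin H$ and every $S_k(y)$, $k\in A$, contains a point of the main sample. Let $Z$ be the conditional probability of this event given the main sample.

\begin{lemma}\label{lem:core}
We have
\begin{equation}\label{mean}
\bbE Z\ge(1-\delta)\,\bbE\Big[\prod_{k\in A}\big(1-e^{-t_k(y)}\big)\ \Big|\ y\notin H\Big]-e^{-\delta^2N/2},
\end{equation}
and for $\eta\in(0,1)$,
\begin{equation}\label{conc}
\bbP\{Z\le(1-\eta)\bbE Z\}\le\exp\Big\{-\frac{\eta^2\,\bbE Z}{3K^2\rho}\Big\}.
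\end{equation}
\end{lemma}

\begin{proof}
Adding sample points preserves protection. By \eqref{pois}, replacing the main sample by $u^1,\dots,u^P$ therefore increases $\bbE Z$ by at most $e^{-\delta^2N/2}$. For this Poisson sample and a fixed pair $(y,A)$, the numbers of points in the atoms generated by the sets $S_k(y)$ are independent. The event that $S_k(y)$ is occupied is increasing in these numbers and has probability $1-e^{-t_k(y)}$. Harris' inequality gives \eqref{mean}.

Let $Z_i$ be defined like $Z$, with $u^i$ omitted. If omitting $u^i$ destroys the protection of $(y,A)$, then $u^i$ is the only point of the main sample in $S_k(y)$ for some $k\in A$. In particular $y$ lies in one of the at most $K$ windows containing $u^i$, so $0\le Z-Z_i\le K\rho$. For a fixed protected pair there are at most $|A|\le K$ such indices $i$, so $\sum_i(Z-Z_i)\le KZ$. The inequality of McDiarmid and Reed for $X=Z/(K\rho)$ gives \eqref{conc}.
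\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Implied constants depend only on $\epsilon$. Put $T:=N\varphi/(1+\lambda)^5$. By enlarging $C$, we may assume that $T$ exceeds any given constant. Then $N/(1+\lambda)$ is large and $\varphi\ge1/N$. In particular $r\ge\delta N/2$ and $e^{-\delta^2N/2}\le\delta\varphi$, and we may take
\[
L:=5\lambda+\log(16/\delta^2).
\]
With this choice, $K=O((1+\lambda)^2)$ and $K^2\rho=O((1+\lambda)^5/N)$.

\emph{Step 1: protected scenarios.} Take $A:=\{k:y\in S_k\}$. By \eqref{unif}, conditionally on $y\notin H$ the multiset $\{t_k(y):k\in A\}$ has intensity at most
\[
\frac{m}{(1-\delta)\nu}\le\frac{\lambda}{1-\epsilon/2}\le(1+\epsilon)\lambda .
\]
Lemma \ref{lem:var} and \eqref{mean} give $\bbE Z\ge(1-2\delta)\varphi$. By \eqref{conc} with $\eta=\delta$,
\begin{equation}\label{e1}
\bbP\{Z<(1-3\delta)\varphi\}\le\exp\Big\{-\frac{\delta^2(1-2\delta)\varphi}{3K^2\rho}\Big\}.
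\end{equation}

\emph{Step 2: empty windows.} Let $E$ be the set of $k$ for which $S_k$ contains no point of the main sample, and put $j:=\delta^2N\varphi/4$. Lemma \ref{lem:var} gives $\varphi\ge e^{-4\lambda}$, so
\[
2me^{-L}=\frac{\delta^2N\lambda e^{-5\lambda}}{8}\le\frac j2 .
\]
Let $Y$ be the number of windows missed by $u^1,\dots,u^P$. The counts in the atoms generated by the windows are independent, and each atom lies in at most $K$ windows. Finner's inequality yields
\[
\bbE e^{Y/K}\le\big(1+(e-1)e^{-L}\big)^{m/K}\le e^{j/(2K)}.
\]
Since $|E|\le Y$ when $P\le n$, Markov's inequality and \eqref{pois} give
\begin{equation}\label{e2}
\bbP\{|E|>j\}\le e^{-j/(2K)}+e^{-\delta^2N/2}.
\end{equation}

\emph{Step 3: the reserve.} Let
\[
G:=\Big\{y:y_k<\min_{n<i\le N}u_k^i\text{ for some }k\in E\Big\}.
\]
Condition on a main sample with $|E|\le j$. If $E$ is empty, so is $G$. Otherwise apply \eqref{slack} to the reserve and the coordinates in $E$. As $j\le r\delta\varphi/2$, the Chernoff bound gives
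\begin{equation}\label{e3}
\bbP\{\mu(G)>\delta\varphi\mid u^1,\dots,u^n\}\le B(r,|E|,\delta\varphi)\le e^{-r\delta\varphi/8}.
\end{equation}

\emph{Step 4: conclusion.} Let $y\notin G$ be protected, and let $k\in[m]$. We claim that $u_k^i\le y_k$ for some $i\in[N]$. If $y\in S_k$, this is the definition of protection. If $y\notin S_k$ and $k\notin E$, it follows from Lemma \ref{lem:win}(iii). If $k\in E$, it holds because $y\notin G$. Hence $\fD_N\ge Z-\mu(G)$, and outside the events in \eqref{e1}--\eqref{e3} we have $\fD_N\ge(1-4\delta)\varphi\ge(1-\epsilon)\varphi$. Each of the four exponential terms in those bounds is at most $e^{-\beta T}$ for some $\beta=\beta(\epsilon)>0$. \qed

\subsection{Proof of Theorem \ref{thm:zero}(a)}

Let $N$ be large and take $L:=3\log N$. Then $K=O(\log^2N)$ and $K^2\rho=O(N^{-1}\log^5N)$. The main sample misses some window with probability at most $m(1-\rho)^n\le mN^{-3}$, which tends to zero.

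\emph{Step 1: twins.} Put $w_k(y):=g(t_k(y))$ for $y\in S_k$, and $w_k(y):=0$ otherwise. By \eqref{unif}, $w_k$ is finite almost everywhere and $\int w_k\,d\mu\le\pi^2/(6\nu)$. Let $\bar w_k:=\lfloor mw_k\rfloor/m$. Up to a null set, the level sets of $(\bar w_1,\dots,\bar w_m)$ partition $[0,1]^m$ into countably many cells of positive measure. A twin of a point $z$ is a random point $y$ drawn from $\mu$ conditioned on the cell of $z$.

Let $z$ have law $\mu$, let $y$ be its twin, and put
\[
A:=\{k:y\in S_k,\ y_k<z_k\}.
\]
The pair $(y,z)$ is exchangeable, so $y$ has law $\mu$. Also $\bar w_k(y)=\bar w_k(z)$. Therefore
\begin{align*}
\bbE\sum_{k\in A}w_k(y)&\le\sum_{k=1}^m\bbE\Big[\Big(\bar w_k(y)+\frac1m\Big)\mathbf 1\{y_k<z_k\}\Big]\\
&\le\frac12\sum_{k=1}^m\Big(\bbE\,\bar w_k(y)+\frac1m\Big)\le\frac{\pi^2m}{12\nu}+\frac12 .
\end{align*}

\emph{Step 2: the probability that a twin is protected.} Conditioning on $y\notin H$ multiplies the last bound by at most $1/(1-\delta)$. By the assumption on $m$, the result is at most
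\[
\frac{1-\epsilon}{1-\epsilon/2}\log N+1\le\Big(1-\frac\epsilon2\Big)\log N+1 .
\]
The product in \eqref{mean} equals $\exp\{-\sum_{k\in A}w_k(y)\}$, so Jensen's inequality gives $\bbE Z\ge N^{-1+\epsilon/2}/4$ for large $N$. By \eqref{conc} with $\eta=1/2$, we have $Z\ge N^{-1+\epsilon/2}/8$ with high probability.

\emph{Step 3: conclusion.} Give each point of the reserve its own twin. Conditionally on the main sample, the resulting $r$ pairs $(y,A)$ are protected independently, each with probability $Z$. Since $rN^{-1+\epsilon/2}\to\infty$, with high probability some twin $y$ of a reserve point $z$ is protected and all windows are occupied.

Such a twin satisfies $y\ge\min_{i\in[N]}u^i$. Indeed, for $k\in A$ we use protection. If $y\in S_k$ and $k\notin A$, then $z_k\le y_k$, and $z$ belongs to the sample. If $y\notin S_k$, we use Lemma \ref{lem:win}(iii).

On the other hand, conditionally on all $N$ sample points, the law of each twin is absolutely continuous with respect to $\mu$. So on the event $\{\fD_N=0\}$, almost surely no twin satisfies $y\ge\min_{i\in[N]}u^i$. It follows that $\bbP\{\fD_N=0\}\to0$. \qed

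\end{document}
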